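# Active Learning under Distribution Drift without the Disagreement Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stream-based active learning when the marginal distribution moves arbitrarily within an unknown family with polynomial covering numbers. The known label bounds for this problem are proportional to the disagreement coefficient, and become trivial when it is large. We give an algorithm whose bounds hold for every VC class and do not involve this coefficient. Up to logarithmic factors, it attains the whole minimax trade-off between excess mistakes and label requests, in the realizable case and under Tsybakov noise. We also determine for which drift and noise exponents a small disagreement coefficient helps.

## 1 Introduction

Yang (2011) introduced a model of selective sampling in which the target is fixed, while the distribution of the examples moves within a family $\mathbb D$ having total variation covers of size $O(\epsilon^{-m})$. Her label bounds after $T$ rounds have the form $\tilde O(\theta_{\mathbb D}(\epsilon_T)\epsilon_TT)$, where $\theta_{\mathbb D}$ is the disagreement coefficient. Already for intervals on the line, $\theta_{\mathbb D}(\epsilon)$ can be of order $1/\epsilon$, and then these bounds promise no savings.

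We remove the coefficient. For a Tsybakov exponent $\alpha\in[0,\infty]$, put

$$\omega=m+1+\frac{(1-m)_+}{\alpha+1},\qquad \kappa=\max\Big\{1,\ m,\ \frac{2+m\alpha}{\alpha+1}\Big\}.$$

For every class of VC dimension $d$, and every $\delta$ exceeding $(d/T)^{1/\omega}$ by a polylogarithmic factor, we obtain

$$\tilde O(\delta T)\ \text{ excess mistakes with }\ \tilde O(d\,\delta^{-\kappa})\ \text{ label requests}$$

(Theorem 1). Both the range of $\delta$ and the number of requests are minimax optimal, up to logarithmic factors (Theorem 3). The table shows some cases at the smallest $\delta$, omitting $d$ and logarithms.

| Setting | Yang (2011): mistakes, requests | Theorem 1: mistakes, requests |
|---|---|---|
| realizable, $m\ge1$ | $T^{m/(m+1)},\ \ \theta_{\mathbb D}T^{m/(m+1)}$ | $T^{m/(m+1)},\ \ T^{m/(m+1)}$ |
| $m=1/2,\ \alpha=2$ | $T^{1/2},\ \ \theta_{\mathbb D}T^{2/3}$ | $T^{2/5},\ \ T^{3/5}$ |
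| $m=2,\ \alpha=1$ | $T^{7/9},\ \ \theta_{\mathbb D}T^{8/9}$ | $T^{2/3},\ \ T^{2/3}$ |

If $m+1/\alpha\ge1$, even a bounded disagreement coefficient does not lower the minimax number of requests. If $m+1/\alpha<1$ it does, and Theorem 2 quantifies the gain.

The main tool is a filter that uses no labels and sorts the rounds into layers by their novelty. A layer holding about an $\epsilon$ fraction of the stream can be handled by solving about $\epsilon^{-m}$ prediction problems, each with a finite set of experts.

## 2 Definitions and Notation

Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,+1\}$ with VC dimension $d\ge1$. The pairs $(X_t,Y_t)$, $t\le T$, are independent, with $X_t\sim\mathcal D_t\in\mathbb D$ and $\mathbb P(Y_t=+1\mid X_t=x)=\eta(x)$. The learner knows none of $\mathbb D$, $(\mathcal D_t)$ and $\eta$. In round $t$ it sees $X_t$, predicts $\hat Y_t$, and may then request $Y_t$. We write $\bar Q_T$ for the expected number of requests, $\bar M_T$ for the expected number of mistakes, and $\bar M^*_T$ for the least expected number of mistakes of a member of $\mathbb C$. As usual, suprema and selection rules over $\mathbb C$ are taken to be measurable.

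Let $\mathbb D_\epsilon$ be a smallest $\epsilon$-cover of $\mathbb D$ in total variation. Let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree, and let $\mathrm B_P(h,r)=\{g\in\mathbb C:P(g\ne h)\le r\}$. For the target $h^*$ specified below, the disagreement coefficient (Hanneke, 2007) is

$$\theta_{\mathbb D}(r)=\sup_{P\in\mathbb D}\ \sup_{r'>r}\ P\big(\mathrm{DIS}(\mathrm B_P(h^*,r'))\big)/r'.$$

Throughout, $T\ge3$, $\ell=1+\lceil\log_2T\rceil$ and $\beta=200\,d\ln T$. The *margin* is $\gamma(x)=|2\eta(x)-1|$, and $\gamma_t=\gamma(X_t)$.

### 2.1 Assumptions

Fix $c\ge1$, $m\ge0$ and $\alpha\in[0,\infty]$.

**Assumption 1.** $|\mathbb D_\epsilon|\le c\,\epsilon^{-m}$ for all $\epsilon\in(0,1]$.

**Assumption 2.** Some $h^*\in\mathbb C$ satisfies $h^*(x)(2\eta(x)-1)\ge0$ for all $x$. If $\alpha<\infty$, then $P(\gamma<s)\le cs^\alpha$ for all $P\in\mathbb D$ and $s\in(0,1]$. If $\alpha=\infty$, then $P(\gamma<1/c)=0$ for all $P\in\mathbb D$.

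For finite $\alpha$, these follow from the hypotheses of Theorem 8 of Yang (2011). The case $\alpha=\infty$ contains the realizable setting of her Theorem 3, and exponents are then read as limits. Assumption 2 gives

$$\bar M_T-\bar M_T^*=\mathbb E\sum_t\gamma_t\,\mathbb I[\hat Y_t\ne h^*(X_t)].$$

Constants in $O(\cdot)$ depend only on $c,m,\alpha$. The notation $\tilde O(\cdot)$ also hides a power of $\ln T$.

### 2.2 Probabilistic Tools

If $\xi_t\in[0,1]$ is adapted to a filtration $(\mathcal F_t)$, then

$$\mathbb P\Big(\sum_t\xi_t>2\sum_t\mathbb E[\xi_t\mid\mathcal F_{t-1}]+x\Big)\le e^{-x}.\tag{1}$$

Indeed, $e^\xi\le1+2\xi$ on $[0,1]$, so $\exp\sum_t(\xi_t-2\mathbb E[\xi_t\mid\mathcal F_{t-1}])$ has mean at most one.

We also need the standard relative VC bound, for data that are not identically distributed.

**Lemma 1.** *Fix $S\subseteq\{1,\dots,T\}$. Let the $\xi_t$ be independent Bernoulli$(\pi)$ variables, independent of the data. With probability at least $1-T^{-5}$, all $h,g\in\mathbb C$ satisfy*

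$$\pi\sum_{t\in S}\mathcal D_t(h\ne g)\le8\sum_{t\in S}\xi_t\,\mathbb I[h(X_t)\ne g(X_t)]+\beta.$$

*Proof.* Write $\mu$ for the left side, $N$ for the sum on the right, and $N'$ for the same sum on an independent copy of the sample. If some pair has $\mu>8N+\beta$, Chebyshev's inequality gives $N'\ge\mu/2>4N+\beta/2$ with conditional probability at least $1/2$.

Now exchange each $(X_t,\xi_t)$ with its copy, independently with probability $1/2$. Fix a pair $h,g$. Let $v$ be the number of indices that contribute to exactly one of $N,N'$, and suppose $U$ of them contribute to $N$. The inequality $N'>4N+\beta/2$ forces $v>\beta/2$ and $U<v/5$. By Hoeffding's inequality, this has probability at most $e^{-0.09\beta}$. By Sauer's lemma, the failure probability is at most $2(2T+1)^{2d}e^{-0.09\beta}\le T^{-5}$. □

Given $\epsilon$, assign each round $t$ to an element of $\mathbb D_\epsilon$ nearest to $\mathcal D_t$. We call the resulting groups of rounds *$\epsilon$-clusters*. They are deterministic and appear only in the analysis. Let $a_t$ be the number of rounds $t'\le t$ in the cluster of $t$. Then

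$$\sum_t\frac1{a_t}\le\ell\,|\mathbb D_\epsilon|,\qquad \mathbb E_{\mathcal D_t}f\le2\epsilon+\frac1{|S|}\sum_{t'\in S}\mathbb E_{\mathcal D_{t'}}f,\tag{2}$$

for every $f:\mathcal X\to[0,1]$ and every nonempty subset $S$ of the cluster of $t$.

## 3 Related Work

**Active Learning with a Drifting Distribution.** The closest work is Yang (2011). In the realizable case she proves $\tilde O(d^{1/(m+1)}T^{m/(m+1)})$ mistakes, with $\theta_{\mathbb D}$ times as many requests. Under Tsybakov noise she proves

$$\bar M_T-\bar M^*_T=\tilde O\Big(T^{1-\frac{\alpha+1}{(\alpha+2)(m+1)}}\Big),\qquad \bar Q_T=\tilde O\big(\theta_{\mathbb D}(\epsilon_T)\epsilon_TT\big),\qquad\epsilon_T=T^{-\frac{\alpha}{(\alpha+2)(m+1)}}.\tag{3}$$

Her lower bounds move down a binary tree in phases. Ours extend that construction to wide trees.

**Active Learning with a Fixed Distribution.** Hanneke and Yang (2015) give distribution-free minimax bounds for pool-based learning. Our exponent $\kappa$ agrees with their worst-case exponent when $m=0$. Hanneke and Yang (2021) and Huang, Salgia, and Zhao (2019) study trade-offs between mistakes and requests on i.i.d. streams. In Section 5.3 we set aside the disagreements of surviving classifiers until the remaining diameter is small, an idea taken from Hanneke (2025).

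**Passive Learning with a Drifting Distribution.** Lazaric and Munos (2009) run exponential weights on an empirical cover that is rebuilt in epochs. Wu, Grama, and Szpankowski (2023) choose the epochs adaptively, to handle finitely many unknown distributions. Blanchard (2025) and Blanchard, Shetty, and Rakhlin (2026) use recursive covers for unknown smooth and generalized smooth families. These methods observe every label.

Our filter also uses adaptive epochs, but it may reject rounds, which lets a cover last much longer. Its weights encode a labeling by the mistakes of a consistent learner, following Ben-David, Pál, and Shalev-Shwartz (2009) and Wu et al. (2023). Its threshold rule resembles the apple tasting algorithm of Chase and Mehalel (2024). Rejecting points that separate classifiers which agree on older data is an idea of Goldwasser, Kalai, Kalai, and Montasser (2020).

**Label-Efficient Prediction.** Within a layer we use importance-weighted exponential weights (Cesa-Bianchi, Lugosi, and Stoltz, 2005). Castro, Hellström, and van Erven (2023) let the request probability depend on the weighted disagreement of the experts. A square-root dependence appears in Huang, Agarwal, Hsu, Langford, and Schapire (2015).

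## 4 Filtering a Drifting Stream

Let $\mathbb C_t$ be the set of labelings of $X_1,\dots,X_t$ realized by $\mathbb C$, so that $\ln|\mathbb C_t|\le\beta$. For $z\in\mathbb C_t$, let $h_z\in\mathbb C$ realize $z$. It is chosen by a fixed rule from $z$ and $X_1,\dots,X_t$. We write $z|\sigma$ for the first $\sigma$ entries of $z$.

The filter works in epochs. In an epoch that begins after round $\sigma$, it tries to accept only rounds on which the finite set $\{h_z:z\in\mathbb C_\sigma\}$ still represents $\mathbb C$ well. Its parameters satisfy $R\le n\le T$. Roughly, $n$ is the number of rejections allowed and $R$ is the number of representation errors allowed.

**Filter$(n,R)$**

1. $\tau\leftarrow R/n$, $i\leftarrow1$, $\sigma\leftarrow0$; give the empty labeling weight $1$
2. For $t=1,\dots,T$
3. &emsp; Let $\phi_t(x)$ be the fraction of the weight on $\mathbb C_{t-1}$ carried by those $z$ with $h_z(x)\ne h_{z|\sigma}(x)$
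4. &emsp; If $\phi_t(X_t)\ge\tau$, *reject* $t$. Otherwise *accept* $t$, and double the weight of each $z$ counted in $\phi_t(X_t)$
5. &emsp; Give each $(z,y)\in\mathbb C_t$ the weight of $z$ if $y=h_z(X_t)$, and $1/T$ times that weight otherwise
6. &emsp; Charge the *cost* $\psi_t=\min\{1,\phi_t(X_t)/\tau\}$
7. &emsp; If $\sum_{\sigma<t'\le t}\psi_{t'}\ge n/i$, end epoch $i$ and set $\sigma\leftarrow t$, $i\leftarrow i+1$

Let $\sigma(t)$ be the value of $\sigma$ at the start of round $t$. Let $g_t=h_z$ for the target's labeling $z=(h^*(X_1),\dots,h^*(X_t))$. Let $A$ be the number of accepted rounds $t$ with $g_{\sigma(t)}(X_t)\ne h^*(X_t)$.

**Lemma 2.** *Suppose Assumption 1 holds and $R\ge32\beta\ell c\,(32T/R)^m$. Put $B=\ell\,|\mathbb D_{n/(32T)}|$. There is an event $\mathcal G$, determined by $X_1,\dots,X_T$ and of probability at least $1-2T^{-4}$, on which the filter has at most $2B$ epochs and rejects at most $2n\ell$ rounds. Moreover, $\mathbb E[A\,\mathbb I_{\mathcal G}]=O(R\ell)$.*

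The point is that the number of epochs depends on the coarse scale $n/T$, while the number of errors depends only on $R$.

*Proof.* Let $G_\sigma$ be the event that any $h,g\in\mathbb C$ agreeing on $X_1,\dots,X_\sigma$ satisfy $\sum_{t\le\sigma}\mathcal D_t(h\ne g)\le\beta$. By Lemma 1 with $\pi=1$, it fails with probability at most $T^{-5}$.

*Epochs.* Use $\epsilon$-clusters with $\epsilon=n/(32T)$, and note that $R\ge32\beta B$. Call $t$ a *milestone* if $a_t\in\{1,2,4,\dots\}$. There are at most $B$ milestones. Let $I_t$ indicate that $G_{\sigma(t)}$ holds and $(\sigma(t),t]$ contains no milestone. Both $I_t$ and the function $\phi_t$ are determined by $X_1,\dots,X_{t-1}$.

Suppose $I_t=1$. The latest milestone in the cluster of $t$ is then at most $\sigma(t)$. So the set $S$ of rounds of that cluster up to $\sigma(t)$ has size at least $a_t/2$. Each $h_z$ agrees with $h_{z|\sigma(t)}$ on the first $\sigma(t)$ points, and averaging over $z$ gives $\sum_{t'\in S}\mathbb E_{\mathcal D_{t'}}\phi_t\le\beta$. Applying (2) to $f=\min\{1,\phi_t/\tau\}$, we get

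$$\mathbb E[I_t\psi_t\mid X_1,\dots,X_{t-1}]\le2\epsilon+\frac{2\beta}{\tau a_t}.$$

These bounds sum to at most $n/16+2\beta Bn/R\le n/8$. Let $\mathcal G$ be the event that every $G_\sigma$ holds and $\sum_tI_t\psi_t\le3n/8$. By (1), it fails with probability at most $T^{-4}+e^{-n/8}\le2T^{-4}$.

Suppose there were more than $2B$ epochs on $\mathcal G$. At least $B$ of the first $2B$ would contain no milestone, and each of these would cost at least $n/(2B)$. This gives $\sum_tI_t\psi_t\ge n/2$, a contradiction.

*Rejections.* Epoch $i$ costs at most $n/i+1$. On $\mathcal G$, the total cost is therefore at most $n\ell+2B\le2n\ell$. Each rejected round costs $1$.

*Errors.* Let $L$ count all rounds with $g_{t-1}(X_t)\ne h^*(X_t)$. Let $D$ count the accepted rounds with $g_{t-1}(X_t)\ne g_{\sigma(t)}(X_t)$. Then $A\le D+L$, and the final weight of the target's labeling is exactly $2^DT^{-L}$.

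On an accepted round, Step 4 multiplies the total weight by $1+\tau\psi_t$. On every round, Step 5 multiplies it by at most $1+1/T$. Hence, on $\mathcal G$,

$$D\ln2\le L\ln T+1+\tau\sum_t\psi_t\le L\ln T+1+2R\ell.$$

To bound $L$, use clusters at scale $\epsilon'=R/(32T)$. On $G_{t-1}$, (2) gives $\mathcal D_t(g_{t-1}\ne h^*)\le2\epsilon'+2\beta/a_t$; this is trivial when $a_t=1$. Thus $\mathbb EL\le R/16+2\beta\ell|\mathbb D_{\epsilon'}|+1\le R$, and the bound on $A$ follows. □

## 5 Learning with Noise

### 5.1 Layered Hedge

The algorithm takes $\mathbb C$, $T$ and $\delta\in(0,1]$ as inputs. Put $R=\delta T$, $J=\lfloor\log_2(1/\delta)\rfloor$ and $\epsilon_j=2^{-j}$. For each $j=0,\dots,J$, run Filter$(\epsilon_jT,R)$ on the entire stream, and call it filter $j$. *Layer* $\Lambda_j$ consists of the rounds accepted by filter $j$ and rejected by filters $0,\dots,j-1$.

On a round rejected by every filter, predict $+1$ and request nothing. Each layer is handled separately as follows.

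**Layered Hedge, layer $j$**

1. $S\leftarrow R$
2. For each epoch $i$ of filter $j$, beginning after round $\sigma$
3. &emsp; Give weight $1$ to each expert $h_z$, $z\in\mathbb C_\sigma$, and set $\lambda\leftarrow\min\{1,i\beta/R\}$
4. &emsp; For each round $t\in\Lambda_j$ of this epoch
5. &emsp;&emsp; Predict with an expert drawn in proportion to its weight
6. &emsp;&emsp; Let $q_t\le1/2$ be the fraction of the weight on the minority label of $X_t$, and set $S\leftarrow S+\sqrt{q_t}$
7. &emsp;&emsp; Request $Y_t$ with probability $p_t=\min\{1,\ \lambda(1+\sqrt{q_t}\,S/R)\}$
8. &emsp;&emsp; If $Y_t$ was requested, multiply the weight of each expert that erred by $e^{-\lambda/p_t}$

### 5.2 Learning with a Drifting Distribution

**Theorem 1.** *There is a constant $C_0=C_0(c,m,\alpha)$ with the following property. If Assumptions 1 and 2 hold and $\delta^\omega T\ge C_0\,d\ln^2T$, then Layered Hedge satisfies*

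$$\bar M_T-\bar M_T^*=O(\delta T\ln^2T),\qquad\bar Q_T=O(d\,\delta^{-\kappa}\ln^6T).$$

*Proof.* Let $\gamma_*=\delta^{1/(\alpha+1)}$ if $\alpha<\infty$, and $\gamma_*=1/c$ if $\alpha=\infty$. Put $s_j=\max\{\delta/\epsilon_j,\gamma_*\}\le1$, and write $X=(X_1,\dots,X_T)$.

*A good event.* Since $\omega\ge m+1$, Lemma 2 applies to every filter when $C_0$ is large. Let $A_j$ be the error count $A$ of filter $j$. Let $\mathcal E$ be the event that the events $\mathcal G$ of all the filters hold, together with the following margin condition. If $\alpha=\infty$, no round has $\gamma_t<\gamma_*$. If $\alpha<\infty$,

$$|\{t:\gamma_t<s\}|=O(s^\alpha T)\quad\text{for all }s\ge\gamma_*.\tag{4}$$

To obtain (4), apply (1) with $x=R\le\gamma_*^\alpha T$ at each $s=2^i\gamma_*\le1$, and use monotonicity in $s$. The event $\mathcal E$ is determined by $X$. It fails with probability at most $4\ell T^{-4}\le1/T$, so its complement contributes at most $1$ to either bound.

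Fix $X\in\mathcal E$. By Lemma 2, $|\Lambda_j|\le4\epsilon_jT\ell$, and at most $4R\ell$ rounds belong to no layer. Also

$$s_j\,|\{t\in\Lambda_j:\gamma_t<s_j\}|=O(R\ell).\tag{5}$$

This follows from the size of $\Lambda_j$ if $s_j=\delta/\epsilon_j$, and from the margin condition if $s_j=\gamma_*$.

By the bound on the number of epochs, every learning rate in layer $j$ is at most

$$\bar\lambda_j:=2c\,32^m\beta\ell\,\epsilon_j^{-m}/R\le\frac1{2c}\,\epsilon_j^{-m}\delta^{\omega-1}\le\frac{s_j}2.\tag{6}$$

The first inequality holds for large $C_0$. For the second there are three cases.

- If $m\ge1$, then $\epsilon_j^{-m}\delta^{\omega-1}=(\delta/\epsilon_j)^m\le s_j$.
- If $m<1$ and $\alpha<\infty$, this quantity equals $(\delta/\epsilon_j)^m\gamma_*^{1-m}\le s_j$.
- If $\alpha=\infty$, it is at most $1\le cs_j$.

*Mistakes.* Consider one epoch of layer $j$, and let $g=g_\sigma$, which is one of its experts. Let $Q_t$ indicate a request, and let $b_t$ be the fraction of the weight on experts that mispredict $Y_t$. For $b,x\in[0,1]$,

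$$\ln(1-b+be^{-x})\le-bx+b(1-b)x^2,$$

as one sees by applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to a centered Bernoulli variable times $-x$. We have $p_t\ge\lambda$ and $b_t(1-b_t)\le q_t$. Comparing the final total weight with the final weight of $g$ gives

$$\sum_t\frac{Q_t}{p_t}\big(b_t-\mathbb I[g(X_t)\ne Y_t]\big)\le\frac\beta\lambda+\lambda\sum_t\frac{Q_tq_t}{p_t^2},\tag{7}$$

where the sums run over the rounds of $\Lambda_j$ in the epoch. Define

$$\rho_j=\mathbb E\Big[\sum_{t\in\Lambda_j}\gamma_t\mathbb I[\hat Y_t\ne h^*(X_t)]\ \Big|\ X\Big],\qquad Z_j=\sum_{t\in\Lambda_j}\max\{\gamma_t,s_j\}\,q_t.$$

Take expectations in (7) given $X$, and sum over the epochs. The left side is at least $\rho_j-A_j$. The terms $\beta/\lambda=R/i$ sum to at most $R\ell$. If $S_t$ is the value of $S$ used in round $t$, then

$$\frac{\lambda q_t}{p_t}\le\bar\lambda_jq_t+\frac{R\sqrt{q_t}}{S_t},\qquad\sum_{t\in\Lambda_j}\frac{\sqrt{q_t}}{S_t}\le\ln\frac{R+T}R\le\ell.$$

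Together with (6), this yields

$$\rho_j\le A_j+2R\ell+\tfrac12\,\mathbb E[Z_j\mid X].$$

On the other hand, given the past, the prediction differs from $h^*(X_t)$ with probability at least $q_t$. So (5) gives $\mathbb E[Z_j\mid X]\le\rho_j+O(R\ell)$. It follows that $\rho_j$ and $\mathbb E[Z_j\mid X]$ are both at most $2A_j+O(R\ell)$. By Lemma 2,

$$\mathbb E[\rho_j\mathbb I_{\mathcal E}]=O(R\ell),\qquad\mathbb E[Z_j\mathbb I_{\mathcal E}]=O(R\ell).\tag{8}$$

Summing over the at most $\ell$ layers, and adding the rounds in no layer, proves the mistake bound.

*Requests.* Let $\Gamma_j=\sum_{t\in\Lambda_j}1/\max\{\gamma_t,s_j\}$ and $W=\sum_{t\in\Lambda_j}\sqrt{q_t}$. Then $W\le|\Lambda_j|\le\Gamma_j$, and $W^2\le\Gamma_jZ_j$ by the Cauchy–Schwarz inequality. Since $S_t\le R+W$,

$$\sum_{t\in\Lambda_j}p_t\le\bar\lambda_j\big(|\Lambda_j|+W+W^2/R\big)\le\bar\lambda_j\Gamma_j\,(2+Z_j/R).\tag{9}$$

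By (8), it suffices to show that $\bar\lambda_j\Gamma_j=O(d\ell^4\delta^{-\kappa})$ on $\mathcal E$.

If $\alpha=\infty$, then $\Gamma_j\le c|\Lambda_j|$. Hence $\bar\lambda_j\Gamma_j=O(d\ell^3\epsilon_j^{1-m}/\delta)$, which suffices because $\delta\le\epsilon_j\le1$.

If $\alpha<\infty$, group the rounds dyadically by the value of $\max\{\gamma_t,s_j\}$. Then (4) and the size of $\Lambda_j$ give

$$\bar\lambda_j\Gamma_j=O(d\ell^4)\max_{s_j\le s\le1}F(s),\qquad F(s)=\frac{\epsilon_j^{-m}\min\{\epsilon_j,s^\alpha\}}{s\,\delta}.\tag{10}$$

For $m\le1$, the inequality $\min\{\epsilon_j,s^\alpha\}\le\epsilon_j^ms^{\alpha(1-m)}$ gives $F(s)\le s^{\alpha(1-m)-1}/\delta$. For $m>1$, the inequality $\epsilon_j\ge\delta/s$ gives $F(s)\le\epsilon_j^{1-m}/(s\delta)\le s^{m-2}\delta^{-m}$.

Each of these bounds is monotone in $s\in[\gamma_*,1]$. At $s=1$ they equal $\delta^{-1}$ and $\delta^{-m}$ respectively. At $s=\gamma_*$ both equal $\delta^{-(2+m\alpha)/(\alpha+1)}$. Hence $F(s)\le\delta^{-\kappa}$. □

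Taking the smallest admissible $\delta$ gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, if $\delta=(C_0d\ln^2T/T)^{1/\omega}\le1$, then Layered Hedge satisfies*

$$\bar M_T-\bar M^*_T=\tilde O\big(d^{1/\omega}T^{1-1/\omega}\big),\qquad\bar Q_T=\tilde O\big(d^{1-\kappa/\omega}T^{\kappa/\omega}\big).$$

If $m>0$ and $\alpha>0$, then $\kappa<\omega$. So for every VC class, the minimax mistake rate is attained, up to logarithms, with a polynomially small fraction of the labels.

### 5.3 Learning with a Small Disagreement Coefficient

Suppose now that $m+1/\alpha<1$, so that $\kappa=1$. We are given numbers $r,u$ with

$$\delta^{\alpha/(\alpha+1)}\le r\le u\le1,\qquad\theta_{\mathbb D}(r)\le u/r.\tag{11}$$

We place a gate in front of Layered Hedge that lets through about $uT$ rounds. Comparing classifiers on all past data would be too crude for this purpose, because noise from many clusters can hide a large error on one of them. The gate therefore sets the noisy rounds aside in stages.

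Let $s=r^{1/\alpha}$ if $\alpha<\infty$, and $s=1/c$ if $\alpha=\infty$. Let $N_i=2^{-i}T$, and let $I\ge0$ be the least integer with $N_I\le ru^mT$. Put $\pi_i=300\beta/(s^2N_i)$. By (11), $s^2ru^m\ge\delta^\omega/c^2$. So the hypothesis of Theorem 1, with $C_0$ large, gives $\sum_{i=1}^I\pi_i\le1/2$ and $N_I\ge\beta$.

Let $U_0=\{1,\dots,T\}$. Obtain $U_i$ from $U_{i-1}$ by deleting each element independently with probability $\pi_i$. The gate maintains sets of classifiers $V^0,\dots,V^I$, initially equal to $\mathbb C$, and sets of rounds $E^1,\dots,E^I$, initially empty. In round $t$, write

$$\Delta^i(h,g)=\{t'\le t:\ t'\in U_i,\ h(X_{t'})\ne g(X_{t'})\}\setminus(E^1\cup\dots\cup E^i).$$

**Gated Hedge, round $t$**

1. Update all the filters with $X_t$
2. If $X_t\in\mathrm{DIS}(V^I)$, *pass* the round to Layered Hedge. Otherwise predict the common label of $V^I$ (or $+1$ if $V^I$ is empty)
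3. If $t\in U_{i-1}\setminus U_i$ and $X_t\in\mathrm{DIS}(V^{i-1})$ for some $1\le i\le I$, request $Y_t$ for the gate
4. For $i=1,\dots,I$
5. &emsp; Replace $V^i$ by the set of $h\in V^i\cap V^{i-1}$ such that $\sum_{t'\in\Delta^{i-1}(h,g)\setminus U_i}Y_{t'}g(X_{t'})\le\pi_isN_i/8$ for all $g\in V^{i-1}$
6. &emsp; While some $h,g\in V^i$ have $|\Delta^i(h,g)|>N_i$, choose such a pair by a fixed rule and add $\Delta^i(h,g)$ to $E^i$

The sets $V^i$ only shrink, so every label used in Step 5 was requested in Step 3. Layered Hedge uses only the labels it requests itself.

**Theorem 2.** *Suppose that $m+1/\alpha<1$, that the hypotheses of Theorem 1 hold with $C_0$ large enough, and that (11) holds. Then Gated Hedge satisfies $\bar M_T-\bar M_T^*=O(\delta T\ln^2T)$ and*

$$\bar Q_T=\tilde O\Big(\frac{d\,u^{1-m-1/\alpha}}{\delta}+\frac{d\,u^{1-m}}{r^{1+2/\alpha}}\Big).$$

*Proof.* Let $V^i_t$ denote $V^i$ at the end of round $t$.

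*The target survives, and few rounds are set aside.* We use induction on $i$. Condition on $X$, on $U_1,\dots,U_{i-1}$, and on the labels outside $U_{i-1}$. These determine the entire history of levels $0,\dots,i-1$. Suppose that $h^*\in V_t^{i-1}$ for all $t$.

Fix $t$ and $h\in V^{i-1}_t$, and let $B_h=\Delta^{i-1}(h,h^*)$ at the moment level $i$ is updated. Then $|B_h|\le N_{i-1}=2N_i$. The sum

$$\zeta_h=\sum_{t'\in B_h}\mathbb I[t'\notin U_i]\,Y_{t'}h^*(X_{t'})$$

has independent terms, mean $\pi_i\sum_{t'\in B_h}\gamma_{t'}$, and variance at most $2\pi_iN_i$. By Bernstein's inequality, it lies within $\pi_isN_i/8$ of its mean, except with probability at most $2e^{-\pi_is^2N_i/300}=2e^{-\beta}$. Take a union bound over $t$ and the at most $(T+1)^d$ labelings of $X$.

On the resulting event, $-\zeta_g\le\pi_isN_i/8$ for every $g\in V_t^{i-1}$, so $h^*$ survives Step 5. Every surviving $h$ has $\zeta_h\le\pi_isN_i/8$, and hence $\sum_{t'\in B_h}\gamma_{t'}\le sN_i/4$.

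A set added in Step 6 lies in $B_h\cup B_g$ and has more than $N_i$ elements. Its average margin is therefore at most $s/2$. Since $E^i$ is a disjoint union of such sets, at least half of its rounds have margin below $s$. As $s\ge\gamma_*$, the margin condition in $\mathcal E$ gives $|E^i|=O(rT)$.

*The disagreement regions are small.* Use $u$-clusters, and put $\theta=u/r$. Let $\mathcal S_t$ be the set of earlier rounds in the cluster of $t$. Let $e_t$ be the number of rounds of that cluster that ever enter $E^1\cup\dots\cup E^I$. Apply Lemma 1 to each $\mathcal S_t$ with $\xi_{t'}=\mathbb I[t'\in U_I]$, which has mean at least $1/2$. These events, the events above, and $\mathcal E$ hold together with probability $1-O(1/T)$. We work on their intersection.

Each $h\in V^i_{t-1}$ differs from $h^*$ on at most $N_i+e_t$ rounds of $\mathcal S_t\cap U_I$. Therefore

$$\sum_{t'\in\mathcal S_t}\mathcal D_{t'}(h\ne h^*)\le H_t:=16(N_i+e_t)+2\beta.$$

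Suppose $a_t\ge2$. By Markov's inequality, each point of $\mathrm{DIS}(V^i_{t-1})$ lies in at least half of the sets

$$\mathrm{DIS}\big(\mathrm B_{\mathcal D_{t'}}(h^*,\ r+2H_t/|\mathcal S_t|)\big),\qquad t'\in\mathcal S_t.$$

Each of these sets has $\mathcal D_t$-probability at most $\theta(r+2H_t/|\mathcal S_t|)+2u$. It follows that

$$\mathcal D_t(\mathrm{DIS}(V^i_{t-1}))\le6u+8\theta H_t/a_t,$$

and this also holds trivially when $a_t=1$. Sum within each cluster, and then over the clusters. Using $\beta\le N_i$ and $rT\le2u^{-m}N_i$, we obtain, for $0\le i\le I$,

$$\sum_t\mathcal D_t(\mathrm{DIS}(V^i_{t-1}))=O\big(uT+\theta\ell\,(u^{-m}N_i+rT\ell)\big)=O(\theta u^{-m}N_i\ell^2).\tag{12}$$

*Mistakes.* On rounds that are not passed, the prediction is $h^*(X_t)$ as long as $h^*\in V^I$. Given $X$, whether round $t$ is passed is determined by earlier rounds. So the derivations of (7), (8) and (9) remain valid with each $\Lambda_j$ restricted to its passed rounds. This proves the mistake bound.

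*Requests.* By (12), the expected number of requests in Step 3 is

$$\sum_{i=1}^I\pi_i\,O(\theta u^{-m}N_{i-1}\ell^2)+O(1)=\tilde O\big(d\,u^{1-m}r^{-1-2/\alpha}\big).$$

By (12) with $i=I$, and by (1), only $O(uT\ell^2)$ rounds are passed, except with probability $O(1/T)$. Layer $j$ then has $\tilde O(v_jT)$ passed rounds, where $v_j=\min\{\epsilon_j,u\}$. For $1<\alpha<\infty$ and all $s'>0$, we have $\min\{v_j,(s')^\alpha\}/s'\le v_j^{1-1/\alpha}$. So the argument for (10) gives

$$\bar\lambda_j\Gamma_j=\tilde O\big(d\,\epsilon_j^{-m}v_j^{1-1/\alpha}/\delta\big)=\tilde O\big(d\,u^{1-m-1/\alpha}/\delta\big).$$

For $\alpha=\infty$, the same bound follows from $\gamma_t\ge1/c$. Now apply (8) and (9). □

Together, Theorems 1 and 2 are never worse than (3), apart from logarithmic factors. Here $d$ is fixed, $\delta$ is as in Corollary 1, and we use the usual convention $\theta_{\mathbb D}\ge1$.

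- For mistakes, use $(\alpha+1)\omega\le(\alpha+2)(m+1)$. This is strict when $m>0$.
- For requests when $m+1/\alpha\ge1$, use in addition $\omega-\kappa\ge\alpha/(\alpha+1)$.
- For requests when $m+1/\alpha<1$, take $r=\max\{\epsilon_T,\delta^{\alpha/(\alpha+1)}\}=\tilde O(\epsilon_T)$ and $u=\min\{1,r\,\theta_{\mathbb D}(\epsilon_T)\}$. Both terms in Theorem 2 are then at most $d\,u\,\delta^{-\omega}\le uT$.

### 5.4 Minimax Lower Bounds

Let $\mathcal X$ consist of a point $x_0$ and all pairs $(j,w)$, where $1\le j\le d$ and $w$ is a nonempty finite sequence of positive integers. For a tuple $b=(b^1,\dots,b^d)$ of finite sequences, let $h_b(x_0)=+1$, and let $h_b(j,w)=+1$ exactly when $w$ is a prefix of $b^j$. Call this class $\mathbb T_d$. No two points with the same $j$ are shattered, so its VC dimension is $d$.

An *instance* is a choice of $\mathbb D$, $(\mathcal D_t)$ and $\eta$ satisfying Assumptions 1 and 2 for $\mathbb T_d$, with $c=1$. The next proof combines the phases of Yang (2011), parallel trees as in Wu et al. (2023), and the averaging argument of Auer, Cesa-Bianchi, Freund, and Schapire (2002).

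**Lemma 3.** *Let $s,\epsilon\in(0,1]$ satisfy $s\epsilon\ge64\delta$, $\epsilon^{-m}\le T$ and $\epsilon\le s^\alpha$ (meaning $s=1$ if $\alpha=\infty$). There is a set of instances, each with $\mathcal D_t(\{x_0\})=1-\epsilon$ and $\theta_{\mathbb D}(r)\le\epsilon/r$ for all $t$ and $r$, with the following property. If an algorithm has $\bar M_T-\bar M_T^*\le\delta T$ on all of them, then on one of them its expected number of requests at points other than $x_0$ is at least*

$$2^{-16}\,\frac{d\,\epsilon^{1-m}}{s\,\delta}.$$

*Proof.* Put $K=\lfloor\epsilon^{-m}\rfloor$, $k=\lfloor s\epsilon/(32\delta)\rfloor\ge2$ and $n_0=k/(64s^2)$. Draw $b^1,\dots,b^d$ independently and uniformly from $\{1,\dots,k\}^K$. Set $\eta(x_0)=1$, and $\eta=(1+sh_b)/2$ elsewhere.

There are $K$ phases of $\lfloor T/K\rfloor$ rounds each. Any remaining rounds repeat the last distribution. In phase $i$, the point $x_0$ has mass $1-\epsilon$, and mass $\epsilon/(dk)$ is placed on each *candidate*

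$$\big(j,(b^j_1,\dots,b^j_{i-1},a)\big),\qquad j\le d,\ a\le k.$$

These $K$ distributions are within distance $\epsilon$ of each other, so Assumption 1 holds. Assumption 2 follows from $\epsilon\le s^\alpha$. All classifiers agree on $x_0$, so $\theta_{\mathbb D}(r)\le\epsilon/r$.

Fix $i$ and $j$, and condition on every entry of $b$ except $b_i^j$. Let $N$ count the requests in phase $i$ at the $k$ candidates of tree $j$. Stop the run at the end of the phase, or earlier, just before a request would make $N$ exceed $n_0$. Let $P_a$ be the law of the algorithm's random seed and observations in the stopped run when $b^j_i=a$. Let $P_0$ be the law when all $k$ candidates have $\eta=(1-s)/2$. If $N_a$ counts the requests at candidate $a$ in the stopped run, then

$$\|P_a-P_0\|\le2s\sqrt{\mathbb E_0N_a}.$$

For $s\le1/2$, this follows from Pinsker's inequality, since each such request contributes divergence $s\ln\frac{1+s}{1-s}\le4s^2$. For $s>1/2$, it follows from $\|P_a-P_0\|\le P_0(N_a\ge1)$.

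Fix a round $t$ of the phase. The seed and the history determine the function $f_t$ that the algorithm will use to predict in that round. Let $F_a$ be the event that the run has not stopped before round $t$, and that $a$ is the only one of the $k$ candidates that $f_t$ labels $+1$. These events are disjoint, and $\sum_aN_a\le n_0$. Hence

$$\frac1k\sum_aP_a(F_a)\le\frac1k+2s\sqrt{n_0/k}\le\frac34.$$

In the unstopped run, $f_t$ therefore disagrees with $h_b$ on some candidate of tree $j$ with probability at least $1/4-\mathbb EN/n_0$. Such a disagreement adds $s\epsilon/(dk)$ to the excess error in round $t$.

Let $Q$ be the expected number of requests away from $x_0$, averaged over $b$. Summing over $t$, $i$ and $j$, the average excess number of mistakes is at least

$$\Big\lfloor\frac TK\Big\rfloor\frac{s\epsilon}{dk}\Big(\frac{dK}4-\frac Q{n_0}\Big).$$

If $Q\le dKn_0/8$, this is at least $Ts\epsilon/(16k)\ge2\delta T$, a contradiction. The claim now follows from $K\ge\epsilon^{-m}/2$ and $k\ge s\epsilon/(64\delta)$. □

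**Theorem 3.** *For all $m\ge0$ and $\alpha\in[0,\infty]$ there are $c',T_0>0$ such that the following holds whenever $T\ge\max\{d,T_0\}$ and $0<\delta\le1/64$. Suppose an algorithm for $\mathbb T_d$ has $\bar M_T-\bar M^*_T\le\delta T$ on every instance. Then:*

1. *$\delta\ge c'(d/T)^{1/\omega}$.*
2. *On some instance, $\bar Q_T\ge c'd\,\delta^{-\kappa}$.*
3. *If $\alpha>0$, $0<r\le u\le1$ and $u^{1+1/\alpha}\ge64\delta$, then on some instance with $\theta_{\mathbb D}(r)\le u/r$ we have $\bar Q_T\ge c'd\,u^{1-m-1/\alpha}/\delta$.*

*Proof.* Consider the following three choices of $(s,\epsilon)$ in Lemma 3:

$$(1,\,1),\qquad(1,\,64\delta),\qquad\big((64\delta)^{1/(\alpha+1)},\,(64\delta)^{\alpha/(\alpha+1)}\big).$$

All three are admissible if $\delta^{-m}\le T$. They give lower bounds of order $d\delta^{-1}$, $d\delta^{-m}$ and $d\delta^{-(2+m\alpha)/(\alpha+1)}$ respectively.

The expected number of rounds with $X_t\ne x_0$ is $\epsilon T$, so Lemma 3 also forces $T\ge2^{-16}d\epsilon^{-m}/(s\delta)$. The last two choices then give $T\ge c''d\,\delta^{-\omega}$, for some $c''=c''(m,\alpha)>0$.

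Choose $c_1\in(0,1/64]$ so small that $\delta_*=c_1(d/T)^{1/\omega}$ violates this inequality. Since $m<\omega$, we have $\delta_*^{-m}\le T$ once $T_0$ is large. So no algorithm achieves $\delta_*T$ on every instance, which proves Part 1. In particular $\delta^{-m}\le T$, and Part 2 follows from the three choices above. For Part 3, take $(s,\epsilon)=(u^{1/\alpha},u)$. □

Parts 1 and 2 match Theorem 1 in $d$, $\delta$ and $T$, up to logarithmic factors.

If $m+1/\alpha\ge1$, the exponent $\kappa$ is attained by one of the last two choices. Those instances have $\theta_{\mathbb D}(\delta^{\alpha/(\alpha+1)})\le64$, so a bounded coefficient gives no advantage.

If $m+1/\alpha<1$, Part 3 matches Theorem 2 whenever $\delta u^{1/\alpha}\le r^{1+2/\alpha}$, because the first term of that theorem then dominates. For $\alpha=\infty$ this condition is already part of (11). For example, suppose $\alpha=\infty$, $m<1$ and $\theta_{\mathbb D}(\delta)\le\theta$, where $64\le\theta\le1/\delta$. The minimax number of requests is then $d\,\theta^{1-m}\delta^{-m}$, up to logarithmic factors.

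## 6 Discussion

Theorems 1 and 3 determine the trade-off between mistakes and requests, in the worst case over classes of VC dimension $d$. We have not optimized the logarithmic factors, and in the realizable case they are larger than those of Yang (2011). The algorithms enumerate all realizable labelings of the stream. It is open whether an empirical risk minimization oracle would suffice.

Layered Hedge does not use $m$, $\alpha$ or $c$. It does take the target rate $\delta$ as an input, and the smallest admissible $\delta$ depends on these parameters. Gated Hedge uses them directly. Yang's algorithms need no such input.

One case of the dependence on the disagreement coefficient remains open. Suppose that $\alpha$ is finite, that $m+1/\alpha<1$, and that the coefficient is controlled at a radius $r$ with $r^{1+2/\alpha}<\delta u^{1/\alpha}$. The second term of Theorem 2 then exceeds our lower bound. Can that term be removed?

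## Bibliography

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, **32**(1), 48–77.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. In *COLT*.

Blanchard, M. (2025). Agnostic smoothed online learning. In *STOC*. arXiv:2410.05124.

Blanchard, M., Shetty, A., and Rakhlin, A. (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

Castro, R. M., Hellström, F., and van Erven, T. (2023). Adaptive selective sampling for online prediction with experts. In *NeurIPS*.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, **51**(6), 2152–2162.

Chase, Z. and Mehalel, I. (2024). Deterministic apple tasting. arXiv:2410.10404.

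Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In *NeurIPS*.

Hanneke, S. (2007). A bound on the label complexity of agnostic active learning. In *ICML*.

Hanneke, S. (2025). Agnostic active learning is always better than passive learning. In *NeurIPS*.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, **16**, 3487–3602.

Hanneke, S. and Yang, L. (2021). Toward a general theory of online selective sampling: Trading off mistakes and queries. In *AISTATS*, pages 3997–4005.

Huang, B., Salgia, S., and Zhao, Q. (2019). Disagreement-based active learning in online settings. arXiv:1904.09056.

Huang, T.-K., Agarwal, A., Hsu, D., Langford, J., and Schapire, R. E. (2015). Efficient and parsimonious agnostic active learning. In *NIPS*.

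Lazaric, A. and Munos, R. (2009). Hybrid stochastic-adversarial on-line learning. In *COLT*.

Wu, C., Grama, A., and Szpankowski, W. (2023). Online learning in dynamically changing environments. In *COLT*. arXiv:2302.00103.

Yang, L. (2011). Active learning with a drifting distribution. In *NIPS*, pages 2079–2087.
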